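# Residual Random Feature Mean-Shift: Locating Modes at Rate d/D

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-shift finds the modes of a kernel density estimate, and random Fourier features make each iteration linear in the number of data points. The price has been the Monte Carlo rate: $D$ features in dimension $d$ locate a mode of curvature $\lambda$ to within $O(\sqrt{d/D}/\lambda)$. We show that the same feature average determines the mode to within $\tilde O(d/(\lambda D))$, where logarithms of $D$ and of the data radius are hidden. No cluster model is assumed, and the cost per iteration keeps its order. Up to logarithms, this rate is optimal among all linear sketches. Our method has a one-time decoding step, which takes polynomial time in fixed dimension and can be skipped if the data can be sampled. Under a lattice assumption, no decoder that sees only the Fourier sketch can beat the Monte Carlo rate in time polynomial in $d$.

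## 1 Introduction

The modes of a density give a model-free description of the clusters in a data set. Mean-shift [2, 3] finds them by moving every point uphill on a kernel density estimate (KDE), at a cost per iteration that is quadratic in the number $n$ of points.

Random Feature Mean-Shift (RFMS) [1] removes this bottleneck. It compresses the data into a *sketch*, the average of $D$ random Fourier features, and climbs the resulting approximate KDE. Its main guarantee [1, Theorems 3–5] is that a mode of curvature $\lambda$ moves by $O(\sqrt{d/D}/\lambda)$, under conditions that require $D\gtrsim d^2/\lambda^2$. Accuracy $\varepsilon$ therefore takes about $d/(\lambda\varepsilon)^2$ features.

We show that about $d/(\lambda\varepsilon)$ of the same features suffice when the sketch is read nonlinearly. Our contributions are:

- **Algorithm:** Residual RFMS decodes a pilot distribution from half of the sketch. It uses the other half to estimate only what the pilot misses.
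- **Theory:** The corrected KDE, its gradient and its Hessian have uniform error $\tilde O(d/D)$ (Theorems 1, 2). Modes move by $\tilde O(d/(\lambda D))$ once $D$ exceeds $\tilde O(d/\lambda^2)$ (Theorem 3, the main result). The iteration converges locally at a linear rate (Theorem 4).
- **Optimality:** Every linear sketch with $m$ real coordinates has error $\Omega(d/(\lambda m))$ (Theorem 5). For the Fourier sketch, some dependence on the radius is necessary, and so, conditionally, is superpolynomial decoding time (Theorem 6).

## 2 Related Works

**Mean-shift:** The closest work is [1]. Belhadji and Gribonval [4] had earlier run mean-shift on a Fourier sketch for compressive clustering. Coresets approximate KDE values to error $\varepsilon$ with $\tilde O(\sqrt d/\varepsilon)$ points [5]. They store $d$ numbers per point and are selected after seeing the data, so they are not linear sketches.

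**Random Features:** The feature map is due to Rahimi and Recht [6]. Uniform bounds for kernels and their derivatives have order $D^{-1/2}$ [7, 8]. Structured features can now be computed in near-linear time, at the same rate [9]. Quasi-Monte Carlo features achieve $(\log D)^{O(d)}/D$ [10, 11], a bound that helps only when $D$ is exponential in $d$. We keep independent frequencies, and our dependence on $d$ is linear up to logarithms.

**Sparse Recovery:** Correcting a pilot by its residual is the classical control variate idea. Our decoder is closest to the sparse Fourier transform of Nakos, Song and Wang [12], which repeatedly reduces the sup-norm of a residual using random Fourier samples on a finite group. Their setting has an orthogonal basis. Ours has a continuum of overlapping atoms, and positivity takes the place of sparsity. Theorem 5 adapts the geometric levels of Do Ba et al. [13] and the information method of Price and Woodruff [14]. Theorem 6 uses continuous learning with errors (CLWE) [15], which was applied to periodic functions in [16].

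## 3 Notation and Preliminaries

We measure lengths in units of the bandwidth, so $k(x,y)=e^{-|x-y|^2/2}$. A data set is a finitely supported probability measure $P$ on $\mathbb R^d$, for example $\frac1n\sum_i\delta_{x_i}$. Its KDE is $f_P(x)=\int k(x,y)\,dP(y)$. We omit the normalizing constant, which does not affect modes. Balls $B(x,r)$ are closed, $\|\cdot\|$ is the operator norm, and $C,c>0$ denote absolute constants that may change between occurrences.

Write $\hat P(\omega)=\int e^{\mathrm i\omega\cdot y}dP(y)$. For $\omega\sim\mathcal N(0,I_d)$,

$$f_P(x)=\mathbb E\,\mathrm{Re}\big[\hat P(\omega)e^{-\mathrm i\omega\cdot x}\big].\tag{1}$$

Up to scaling, the sketch of [1] is $\Phi=(\hat P(\omega_j))_{j\le D}$, where the $\omega_j$ are independent copies of $\omega$. The kernel distance between data sets is defined by

$$\|P-Q\|_k^2=\mathbb E|\hat P(\omega)-\hat Q(\omega)|^2=\int(f_P-f_Q)\,d(P-Q).\tag{2}$$

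It satisfies $\|P-Q\|_k^2\le2$ and $\|\delta_x-\delta_y\|_k\le|x-y|$. Differentiating (1), or the kernel itself for the last inequality, gives

$$|\nabla f_P|\le1,\qquad\|\nabla^2f_P\|\le1,\qquad\mathrm{Lip}(\nabla^2f_P)\le2,\qquad\nabla^2f_P\succeq-f_PI.\tag{3}$$

Every critical point of $f_P$ is a weighted average of the data. For $\lambda>0$ and $0<r\le1/2$, we call a critical point $x^*$ **$(\lambda,r)$-regular** if all eigenvalues of $\nabla^2f_P(x^*)$ have absolute value at least $\lambda$, and

$$\|\nabla^2f_P(x)-\nabla^2f_P(x^*)\|\le\lambda/4\quad\text{on }B(x^*,r).$$

By (3), the second condition always holds with $r=\lambda/8$. The definition therefore covers every nondegenerate critical point.

Throughout, $D\ge16$ and $\delta\in(0,1)$. For $R\ge2$ we set

$$L=2\lceil\ln D\rceil,\qquad t=\ln(3/\delta),\qquad H_R=d\ln(RL)+t.$$

## 4 Residual Random Feature Mean-Shift

**Residual Density Estimation:** Given a pilot distribution $Q$ and a block $J$ of frequencies, define

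$$g_{Q,J}(x)=f_Q(x)+\frac1{|J|}\sum_{j\in J}\mathrm{Re}\big[(\Phi_j-\hat Q(\omega_j))e^{-\mathrm i\omega_j\cdot x}\big].\tag{4}$$

If $Q$ is independent of the block, this estimates $f_P(x)$ without bias, with conditional variance at most $\|P-Q\|_k^2/|J|$.

**Pilot Estimation:** A better pilot gives a better density estimate. By (2), a better density estimate also gives a better pilot. We alternate the two steps.

Suppose $P$ is supported in $B(0,R)$. Let $\mathcal X\subset B(0,R)$ be a $1/D$-net of that ball with at most $(CRD)^d$ points. Put $q_*=\lfloor\log_2D\rfloor-2$, and take disjoint blocks $J_1,\dots,J_{q_*}$ with $|J_q|=2^q$. Starting from any fixed distribution $Q_0$ on $\mathcal X$, solve the linear programs

$$Q_q\in\arg\min_Q\ \max_{x\in\mathcal X}|f_Q(x)-g_{Q_{q-1},J_q}(x)|\tag{5}$$

over probability measures $Q$ on $\mathcal X$, breaking ties lexicographically.

The **decoded pilot** is the empirical measure of $D$ independent draws from $Q_{q_*}$. It depends on the data only through $\Phi$. If the data are still available, one may instead use the **sampled pilot**, the empirical measure of $D$ independent draws from $P$.

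**Mean-Shift Update:** Let $J$ be the remaining frequencies, so $|J|\ge D/2$. With either pilot $Q$, put $g=g_{Q,J}$ and iterate

$$x^{(l+1)}=x^{(l)}+\frac{\nabla g(x^{(l)})}{3g(x^{(l)})}.\tag{6}$$

**Complexity & Scalability:** The function $g$ has at most $2D$ terms, so an iteration costs $O(Dd)$ per point. This is also the cost of evaluating the features at a new point, which RFMS does at every step. Decoding is done once and costs $(RD)^{O(d)}$, independently of $n$. The sampled pilot needs no linear programs, and its Fourier coefficients cost $O(D^2d)$.

## 5 Estimation and Convergence Bounds

We first bound the error of (4) in terms of the pilot, and then bound the error of the pilot. Mode stability and convergence follow from these two results.

**Error of the corrected estimate:**

**Theorem 1.** *Fix data sets $P,Q$, a number $\rho\ge\max\{\|P-Q\|_k,1/D\}$, a point $x_0$, and a ball $B$ of radius $S\ge2$. Let $|J|=m$ with $H_S\le m\le D$. Put $\mathcal E=g_{Q,J}-f_P$ and $\Lambda(s)=\rho\sqrt{s/m}+s/m$. With probability at least $1-\delta$:*

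- *(a) $\sup_B|\mathcal E|\le C\Lambda(H_S)$;*
- *(b) $\sup_B\big(|\nabla\mathcal E|+\|\nabla^2\mathcal E\|\big)\le CL^2\Lambda(H_S)$;*
- *(c) $|\nabla\mathcal E(x_0)|\le C\sqrt{d+L}\,\Lambda(t)$.*

*(Proof in Appendix B.)*

A pilot of Monte Carlo accuracy thus squares the Monte Carlo rate. The sketch always contains such a pilot.

**Theorem 2.** *For every $P$ supported in $B(0,R)$, the decoded pilot satisfies $\|P-Q\|_k\le C\sqrt{H_R/D}$ with probability at least $1-\delta$. For every $P$, the sampled pilot satisfies $\|P-Q\|_k\le2\sqrt{t/D}$ with probability at least $1-\delta$. (Proof in Appendix C.)*

**Mode Stability:**

**Theorem 3 (main result).** *Let $P$ be supported in $B(0,R)$, and let $x^*$ be a $(\lambda,r)$-regular critical point of $f_P$. Suppose*

$$D\ge\frac{CL^2H_R}{\lambda r},\tag{7}$$

*and build $g$ from the sketch with the decoded pilot. With probability at least $1-\delta$, the function $g$ has exactly one critical point $\hat x$ in $B(x^*,r)$. It is nondegenerate, has the same Morse index as $x^*$, and satisfies*

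$$|\hat x-x^*|\le\frac{C\sqrt{(d+L)\,H_R\,t}}{\lambda D}.\tag{8}$$

*On the same event, these conclusions hold for all $(\lambda,r)$-regular critical points simultaneously, with $CL^2H_R/(\lambda D)$ as the bound in (8).*

*With the sampled pilot, the statement for a fixed $x^*$ needs no bound on the support. One may then replace $H_R$ by $H_2$ in (7), and the bound in (8) by $Ct\sqrt{d+L}/(\lambda D)$. (Proof in Appendix D.)*

The bound of [1] is $C\sqrt{dt/D}/\lambda$. Equation (8) multiplies it by $\sqrt{(1+L/d)H_R/D}=\tilde O(\sqrt{d/D})$, a factor that is small whenever (7) holds. At constant confidence and for $\varepsilon\le r$, the comparison is:

| | RFMS [1] | Theorem 3, same sketch |
|---|---|---|
| Mode error | $O(\sqrt{d/D}/\lambda)$ | $\tilde O(d/(\lambda D))$ |
| Features for error $\varepsilon$ | $d/(\lambda\varepsilon)^2$ | $\tilde O(d/(\lambda\varepsilon))$ |
| Features before the bound applies | at least $d^2/\lambda^2$ | $\tilde O(d/\lambda^2)$ |

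**Convergence:** The next bound concerns the last iterate and its distance to the true mode.

**Theorem 4.** *On the event of Theorem 3, suppose $x^*$ is a mode, and put $\tau=f_P(x^*)$. From any $x^{(0)}\in B(x^*,r/4)$, iteration (6) satisfies*

$$|x^{(T)}-x^*|\le\frac r2\Big(1-\frac{\lambda}{8\tau}\Big)^T+|\hat x-x^*|.$$

*(Proof in Appendix E.)*

## 6 Implementation Detail

**Algorithm 1: Residual RFMS**

1. Draw $\omega_1,\dots,\omega_D$ and compute $\Phi$ in one pass over the data.
2. Solve (5) for $q=1,\dots,q_*$ and draw the pilot $Q$ from $Q_{q_*}$. Alternatively, draw it from the data.
3. Store the atoms of $Q$ and the residuals $\Phi_j-\hat Q(\omega_j)$ for $j\in J$.
4. Apply (6) to each starting point $T$ times.

Step 1 is the encoding analyzed in [1]. Existing sketches with independent frequencies can therefore be reused, merged, or updated by deletions before decoding. Building $g$ requires no knowledge of $\lambda$, $r$, $\delta$ or the number of modes.

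## 7 Lower Bounds

A *linear sketch* is $\int\phi\,dP$, where $\phi:\mathbb R^d\to\mathbb R^m$ is any random map chosen independently of $P$. The Fourier sketch has $m=2D$. A decoder receives $\phi$, the exact sketch, and a starting point.

We call a decoder **$(\lambda,\varepsilon,R)$-accurate** if the following holds for every data set in $B(0,R)$, every $(\lambda,1/32)$-regular mode $x^*$, and every start in $B(x^*,1/128)$: with probability at least $0.9$, it returns a point within $\varepsilon$ of $x^*$. Theorems 3 and 4 provide such a decoder.

### 7.1 All Linear Sketches

**Theorem 5.** *Let $0<\lambda\le1/4$, $m\ge d/\lambda$, and $R\ge C(m/d)^{1/d}\sqrt{\ln(m/d)}$. If a linear sketch with $m$ coordinates has a $(\lambda,\varepsilon,R)$-accurate decoder, then*

$$\varepsilon\ge\frac{cd}{\lambda m}.$$

*(Proof in Appendix F.)*

For example, suppose $\lambda\le1/4$, $d\ge\ln D$, $R\ge C\sqrt{\ln D}$, and (7) holds with $r=1/32$ and $\delta=0.1$. The best error achievable with $2D$ linear measurements then lies between

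$$\frac{cd}{\lambda D}\qquad\text{and}\qquad\frac{Cd\sqrt{\ln R}}{\lambda D},$$

and ordinary random Fourier features achieve the upper bound.

### 7.2 Radius and Decoding Time

In our normalization, $\mathrm{CLWE}_{\beta,\gamma}$ is the following problem. A secret $y$ is uniform on the sphere of radius $\sqrt{2\pi}\gamma$. One must distinguish samples $(\omega,\ \omega\cdot y+e\bmod2\pi)$, where $\omega\sim\mathcal N(0,I_d)$ and $e\sim\mathcal N(0,2\pi\beta^2)$, from samples whose second coordinate is independent and uniform.

Let $\beta\in(0,1)$ and $\gamma\ge2\sqrt d$, with $\gamma/\beta$ polynomially bounded. Bruna et al. [15] prove that an efficient distinguisher yields efficient quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors.

**Theorem 6.** *Fix $\lambda\in(0,1/4]$ and a polynomial $D=D(d)\ge d/\lambda^2$. Let $\varepsilon=c\sqrt{d/D}/\lambda$, and consider the Fourier sketch.*

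- *(a) For every large $d$ there is an $R$ for which no decoder is $(\lambda,\varepsilon,R)$-accurate.*
- *(b) A polynomial-time $(\lambda,\varepsilon,6\sqrt d)$-accurate decoder yields a polynomial-time distinguisher with constant advantage for $\mathrm{CLWE}_{\beta,\gamma}$, where $\beta=D^{-4}$ and $\gamma=2\sqrt d$.*

*(Proof in Appendix G.)*

## 8 Conclusion

A random Fourier sketch determines the modes of a Gaussian KDE at the square of the Monte Carlo rate. Up to logarithms, no linear sketch does better in the worst case. The improved rate is attainable in polynomial time in fixed dimension, and in every dimension if the data can be sampled. From the Fourier sketch alone in high dimension, attaining it is as hard as CLWE.

## Appendix A: Limitation & Future Work

The data must be independent of the frequencies, so applying our results to blurring mean-shift requires fresh frequencies whenever the data move. Theorem 4 is local and does not identify the basin of an arbitrary starting point. The lower bounds use weighted data sets. A logarithmic gap remains between Theorems 3 and 5, and we report no experiments.

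## Appendix B: Proof of Theorem 1

We use the Hilbert-space Bernstein inequality [17]. Suppose $Z_1,\dots,Z_m$ are i.i.d., centered, and satisfy $\mathbb E|Z_1|^p\le\frac12p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. Then their average has norm at most $\sigma\sqrt{2s/m}+2bs/m$ with probability at least $1-2e^{-s}$.

**A moment bound.** Put $\Delta=\hat P-\hat Q$, so $|\Delta|\le2$ and $\mathbb E|\Delta|^2\le\rho^2$. Write $\|\cdot\|_p$ for moment norms, and let $L'=L/(L-1)$. Then

$$\big\||\Delta|^2\big\|_{L'}\le(4^{L'-1}\rho^2)^{1/L'}=\rho^2(4/\rho^2)^{1/L}\le2e\rho^2,$$

because $\rho\ge1/D$ and $L\ge2\ln D$.

Let $X(\omega)$ be a vector with $|X|\le V|\Delta|$, where $\|V\|_{pL}\le\alpha p$ for all integers $p\ge2$. Hölder's inequality gives

$$\mathbb E|X|^p\le2^{p-2}\,\mathbb E[V^p|\Delta|^2]\le2^{p-1}e\rho^2(\alpha p)^p.$$

Centering costs a factor $2^p$, and $p^p\le e^pp!$. Bernstein's inequality therefore applies with $b=4e\alpha$ and $\sigma^2=e\rho^2b^2$:

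$$\Pr\Big[\Big|\frac1m\sum_{j\in J}X(\omega_j)-\mathbb EX\Big|>C\alpha\Lambda(s)\Big]\le2e^{-s}.\tag{9}$$

By (1), $\mathcal E(x)$ is the centered average of $X_x=\mathrm{Re}[\Delta(\omega)e^{-\mathrm i\omega\cdot x}]$, and the same holds for its derivatives. We allow failure probability $\delta/4$ for each of the four events below.

**Part (c).** Take $X=\nabla_xX_x$ at $x_0$, and $V=|\omega|$. For even $q$,

$$\mathbb E|\omega|^q=d(d+2)\cdots(d+q-2)\le(d+q)^{q/2}.$$

Hence (9) applies with $\alpha=\sqrt{d+L}$. Take $s=\ln(8/\delta)\le2t$.

**Part (b).** Gaussian concentration gives

$$\max_j|\omega_j|\le\sqrt d+\sqrt{2\ln(4D/\delta)}\le C\sqrt D,$$

since $d,t\le H_S\le D$. On this event, all derivatives of $\mathcal E$ of order at most three are bounded by $CD^{3/2}$.

For a unit vector $u$ and $a\in\{1,2\}$, take $X=\partial_u^aX_x$ and $V=|\omega\cdot u|^a$. Then $\|V\|_{pL}\le(apL)^{a/2}\le2pL$, so we may use $\alpha=2L$.

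Let $x$ range over a $D^{-3}$-net of $B$, and $u$ over a $1/4$-net of the unit sphere. There are at most $(27SD^3)^d$ pairs. A union bound in (9) with $s=CLH_S$ bounds all these directional derivatives by $CL^2\Lambda(H_S)$. The sphere net determines the norm of a vector or symmetric matrix to within a factor of two. Passing to all $x\in B$ adds at most $CD^{-3/2}\le C\Lambda(H_S)$.

**Part (a).** Apply (9) with $V=\alpha=1$ and $s=CH_S$ on an $L^{-2}$-net of $B$ with at most $(3SL^2)^d$ points. By (b), passing to all of $B$ adds at most $C\Lambda(H_S)$. ∎

## Appendix C: Proof of Theorem 2

**Sampling.** Let $\mu_D$ be the empirical measure of $D$ independent draws from $\mu$. Independence gives $\mathbb E\|\mu_D-\mu\|_k^2\le1/D$. Changing one draw changes the norm by at most $\sqrt2/D$. By McDiarmid's inequality,

$$\|\mu_D-\mu\|_k\le2\sqrt{t/D}\tag{10}$$

with probability at least $1-\delta/2$. This proves the claim for the sampled pilot.

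**One round of decoding.** Write $H=H_R$ and

$$\rho_q=\max\{\|P-Q_q\|_k,1/D\},\qquad s_q=\sup_{B(0,R)}|g_{Q_{q-1},J_q}-f_P|.$$

Round the atoms of $P$ to $\mathcal X$, obtaining $P'$. Then $\|P-P'\|_k\le1/D$ and $\sup|f_P-f_{P'}|\le1/D$. So $P'$ is feasible in (5) with value at most $s_q+1/D$, and therefore

$$\max_{\mathcal X}|f_{Q_q}-f_{P'}|\le2s_q+2/D.$$

Both $Q_q$ and $P'$ are probability measures on $\mathcal X$. Thus (2) gives $\|Q_q-P'\|_k^2\le4s_q+4/D$, and

$$\rho_q^2\le8s_q+10/D.$$

**The recursion.** Suppose $2^q\ge2H$. Condition on the earlier blocks, and apply Theorem 1(a) with failure probability $\delta/(2L)$. This replaces $H$ by $H+\ln(2L)\le2H$. We obtain

$$\rho_q^2\le C\big(\rho_{q-1}\sqrt{H2^{-q}}+H2^{-q}\big)\le\tfrac14\rho_{q-1}^2+C_1H2^{-q},$$

where we may take $C_1\ge4$. If $2^q<2H$, the final bound holds because $\rho_q^2\le2$.

There are at most $L$ rounds, so these inequalities all hold with probability at least $1-\delta/2$. Induction from $\rho_0^2\le2$ gives $\rho_q^2\le2C_1H2^{-q}$. Since $2^{q_*}>D/8$, we get $\rho_{q_*}^2\le16C_1H/D$. Applying (10) to $\mu=Q_{q_*}$ and using $t\le H$ completes the proof. ∎

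## Appendix D: Proof of Theorem 3

The pilot is independent of the final block $J$. Apply Theorem 2, and then Theorem 1 with $\rho=C\sqrt{H_R/D}$, $B=B(0,R+1)$ and $x_0=x^*$. Give each failure probability $\delta/2$. Condition (7) ensures that the block is large enough. For $\mathcal E=g-f_P$ we obtain

$$\sup_B\max\{|\mathcal E|,|\nabla\mathcal E|,\|\nabla^2\mathcal E\|\}\le\frac{CL^2H_R}D\le\frac{\lambda r}8,\tag{11}$$

$$|\nabla\mathcal E(x^*)|\le\frac{C\sqrt{(d+L)H_Rt}}D.\tag{12}$$

Let $A=\nabla^2f_P(x^*)$. On $B(x^*,r)\subset B$, regularity and (11) give $\|\nabla^2g-A\|\le\lambda/2$. Hence the map

$$\Psi(x)=x-A^{-1}\nabla g(x)$$

is $\frac12$-Lipschitz on that ball. Also $|\Psi(x^*)-x^*|\le|\nabla\mathcal E(x^*)|/\lambda\le r/8$, so $\Psi$ maps the ball into itself.

By Banach's theorem, $\Psi$ has a unique fixed point $\hat x$ there. It is the only critical point of $g$ in the ball, and

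$$|\hat x-x^*|\le2|\nabla\mathcal E(x^*)|/\lambda\le r/4.\tag{13}$$

By Weyl's inequality, $\nabla^2g(\hat x)$ is invertible and has as many negative eigenvalues as $A$. Combining (12) and (13) proves (8). Using (11) in place of (12) proves the simultaneous statement.

For the sampled pilot, use $\rho=C\sqrt{t/D}$ and $B=B(x^*,2)$. Then (11) holds with $H_2$, and the right side of (12) becomes $Ct\sqrt{d+L}/D$. The rest of the argument is unchanged. ∎

## Appendix E: Proof of Theorem 4

At a regular mode, (3) gives $\lambda I\preceq-A\preceq\tau I$. Hence on $B(x^*,r)$,

$$\tfrac\lambda2I\preceq-\nabla^2g\preceq\tfrac{3\tau}2I.$$

Taylor's theorem gives $\tau(1-\frac58r^2)\le f_P\le\tau$ on this ball. By (11) and $r\le1/2$, it follows that $\tau/2\le g\le5\tau/4$ there.

By (13), $x^{(0)}\in B(\hat x,r/2)\subset B(x^*,r)$. For $x\in B(\hat x,r/2)$, write $\nabla g(x)=-M(x-\hat x)$, where $M$ is the average of $-\nabla^2g$ along the segment from $\hat x$ to $x$. The next iterate $x^+$ satisfies

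$$x^+-\hat x=\Big(I-\frac M{3g(x)}\Big)(x-\hat x).$$

The symmetric matrix $M/(3g(x))$ has its eigenvalues in $[2\lambda/(15\tau),1]$. Each step therefore stays in $B(\hat x,r/2)$ and multiplies the distance to $\hat x$ by at most $1-\lambda/(8\tau)$. ∎

## Appendix F: Proof of Theorem 5

Both lower bounds plant a heavy atom and examine the mode next to it.

**Lemma.** *Suppose $f_P=2\lambda k(\cdot,\theta)+F$, where $|\nabla F|$ and $\|\nabla^2F\|$ are at most $\zeta\lambda$ on $B(\theta,1)$, and $\zeta\le1/256$. Then $f_P$ has a $(\lambda,1/32)$-regular mode $x^*$ with*

$$|x^*-\theta|\le\zeta,\qquad\Big|x^*-\theta-\frac{\nabla F(\theta)}{2\lambda}\Big|\le\zeta^2.$$

*Proof.* The point $\theta+z$ is critical exactly when $z=e^{|z|^2/2}\nabla F(\theta+z)/(2\lambda)$. The right side maps $B(0,\zeta)$ into itself, so Brouwer's theorem gives a solution there. Its distance from $\nabla F(\theta)/(2\lambda)$ is at most $(e^{\zeta^2/2}-1)\zeta/2+\zeta^2/2\le\zeta^2$.

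The Hessian of $k(\cdot,\theta)$ equals $-I$ at $\theta$ and is 2-Lipschitz. Thus $\nabla^2f_P(x^*)\preceq-(2-5\zeta)\lambda I\preceq-\lambda I$. On $B(x^*,1/32)$, the Hessian differs from this value by at most $\lambda/8+2\zeta\lambda\le\lambda/4$. ∎

Put $K=\lceil512m/d\rceil$, so $\lambda K\ge512$. We assume $\varepsilon\le1/(100\lambda K)$ and derive a contradiction. All logarithms are natural.

**Construction.** By the assumption on $R$ and a volume comparison, $B(0,R-1)$ contains points $c_1,\dots,c_K$ at mutual distance at least $2+4\sqrt{\ln K}$. Call $c_s+\{\pm d^{-1/2}\}^d$ the $s$-th cluster. The clusters contain $U=K2^d$ points in total. Put $N=\lceil\ln U\rceil$.

For $l\le N$ and $s\le K$, draw $u_{l,s}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $\nu$ give each of the $U$ points an independent weight, uniform on $[0,w]$, where $w=100^{-N-1}/(KU)$. Define

$$\mu_l=\frac1K\sum_s\delta_{c_s+u_{l,s}},\qquad v=\sum_{l=1}^N100^{-l}\mu_l+\nu,\qquad Y=\Big(\int\phi\,dv,\ \int dv\Big).$$

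The measure $v$ has mass at most one. We bound the mutual information $I(u;Y\mid\phi)$ in two ways.

**Upper bound.** Fix $\phi$. Then $Y=Gv$ for a matrix $G$ of some rank $q\le m+1$. Keep $q$ independent rows, choose among them a $q\times q$ submatrix of largest absolute determinant, and multiply by its inverse. By Cramer's rule, the resulting matrix $G'$ has entries in $[-1,1]$. It contains the identity, and $G'v$ and $Y$ determine each other.

Since $G'v\in[-1,1]^q$, its differential entropy is at most $q\ln2$. Given $u$ and the weights of $\nu$ outside the identity columns, it is uniform on a cube of side $w$. Conditioning reduces entropy, so

$$I(u;Y\mid\phi)\le(m+1)\ln(2/w)\le24mN.\tag{14}$$

**Lower bound.** Given $Y$, $\phi$ and the levels below $l$, one can compute the sketch and the mass of

$$v_l=100^l\Big(v-\sum_{i<l}100^{-i}\mu_i\Big)=\mu_l+\mu'.$$

Here $\mu'\ge0$ has mass at most $(1/99+1/100)/K\le1/(49K)$ on each cluster. For each $s$, one can therefore compute the sketch of the data set

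$$P_{l,s}=2\lambda\delta_{c_s}+\alpha v_l,\qquad\alpha=\frac{1-2\lambda}{v_l(\mathbb R^d)}\in[0.49,1].$$

This data set is independent of $\phi$.

At distances at least $4\sqrt{\ln K}$, the gradient and Hessian of $k$ have norm at most $K^{-2}$. The lemma thus applies with $\theta=c_s$, $F=\alpha\int k(\cdot,y)\,dv_l(y)$ and $\zeta=2/(\lambda K)$. Moreover,

$$\Big|\frac K\alpha\nabla F(c_s)-e^{-1/2}u_{l,s}\Big|\le\frac1{49}+\frac2K.$$

Run the decoder on this sketch with start $c_s$, and call its output $\tilde x$. With probability at least $0.9$,

$$\Big|\frac{2\sqrt e\,\lambda K}\alpha(\tilde x-c_s)-u_{l,s}\Big|\le\sqrt e\Big(\frac1{49}+\frac2K\Big)+7\lambda K(\varepsilon+\zeta^2)\le\frac14.$$

Each wrong sign contributes at least $1/d$ to the square of the left side. On this event, the signs of $\tilde x-c_s$ therefore recover all but at most $d/16$ signs of $u_{l,s}$.

The average error probability over the $Kd$ bits of level $l$ is consequently at most $1/16+1/10<1/6$. Let $h$ denote binary entropy. Fano's inequality, subadditivity of entropy and concavity of $h$ give

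$$I(u_l;Y\mid\phi,u_{<l})\ge Kd\,(\ln2-h(1/6))\ge Kd/5.$$

Summing over $l$ and using (14) yields $K\le120m/d$, a contradiction. Hence $\varepsilon>1/(100\lambda K)\ge cd/(\lambda m)$. ∎

## Appendix G: Proof of Theorem 6

We use Assouad's hypercube method together with two standard cryptographic devices, noise flooding and a hybrid argument. Let $\beta=D^{-4}$ and $\gamma\ge2\sqrt d$. All $o(1)$ terms are as $d\to\infty$, uniformly in $\gamma$.

**Step 1: The instance.** Put $a=c_0/(\lambda\sqrt D)$ and $\varepsilon=a\sqrt d/4$, where $c_0\le1/256$ is an absolute constant chosen below. Put $M=D^3$ and $w=3/4-2\lambda\ge1/4$. Draw independently:

- $\theta$, uniform on $\{\pm a\}^d$;
- $y_1,\dots,y_9$, uniform on the sphere of radius $\sqrt{2\pi}\gamma$;
- $z_l,z_l'\sim\mathcal N(0,I_d)$ and $\xi_l$ uniform on $[-1,1]$, for $l\le M$.

Define

$$P=2\lambda\delta_\theta+\frac1{36}\sum_{s=1}^9\delta_{y_s}+\nu,\qquad\nu=\frac w{2M}\sum_l\big[(1+\xi_l)\delta_{z_l}+(1-\xi_l)\delta_{z_l'}\big].$$

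With probability $1-o(1)$, all $z_l,z_l'$ have norm in $[\sqrt d/2,2\sqrt d]$. Also $|\theta|\le c_0$. Then $P$ lies in $B(0,\sqrt{2\pi}\gamma)$, and the lemma of Appendix F applies with $\zeta=e^{-\Omega(d)}=o(\varepsilon)$. In particular, the origin is an admissible start.

Run a decoder that is accurate for this radius, starting from the origin. Say that it *wins* if its output has the wrong sign in at most $d/9$ coordinates of $\theta$. Any output within $a\sqrt d/3$ of $\theta$ wins, so the winning probability is at least $0.9-o(1)$.

**Step 2: Phase noise is undetectable.** In the sketch, add independent $\mathcal N(0,2\pi\beta^2)$ noise to each phase $\omega_j\cdot y_s$. This shifts the sketch by a vector $\eta\in\mathbb R^{2D}$ that is independent of $\xi$ and satisfies $\mathbb E|\eta|\le C\beta\sqrt D$.

Let $\psi(z)=(\cos\omega_j\cdot z,\ \sin\omega_j\cdot z)_{j\le D}$, and let $G$ have columns $\psi(z_l)-\psi(z_l')$. The sketch depends on $\xi$ only through the term $\frac w{2M}G\xi$.

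With probability $1-o(1)$, all $|\omega_j|^2$ and all $|\omega_j\pm\omega_{j'}|^2$ with $j\ne j'$ exceed $d/2$. Given such frequencies, the product formulas for sine and cosine show that the second-moment matrix $\Sigma$ of a column differs from $I$ by $O(e^{-d/4})$ in each entry. Each column has squared norm at most $4D$, so

$$\mathbb E\|GG^{\mathsf T}/M-\Sigma\|_F^2\le16D^2/M=o(1).$$

Hence $GG^{\mathsf T}\succeq\frac M2I$ with probability $1-o(1)$. In that case $\eta=\frac w{2M}G\kappa$ for a vector $\kappa$ with $\|\kappa\|_1\le12M|\eta|$.

Translating the uniform vector $\xi$ by $\kappa$ changes its law by at most $\|\kappa\|_1/2$ in total variation. Condition on everything except $\xi$ and then average. The joint law of $\theta$, the frequencies and the sketch changes by at most $C\beta D^{7/2}+o(1)=o(1)$. The decoder still wins with probability at least $0.9-o(1)$.

**Step 3: Uniform phases hide $\theta$.** Now replace all $9D$ noisy phases by independent uniform phases, and reveal $\nu$. The observations reduce to

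$$2\lambda e^{\mathrm i\omega_j\cdot\theta}+W_j,$$

where each $W_j$ is $1/36$ times a sum of nine independent uniform points on the unit circle.

The characteristic function of $W_j$ is $J_0(|z|/36)^9=O(|z|^{-9/2})$, where $J_0$ is the Bessel function. So $W_j$ has a compactly supported $C^2$ density $p$ on $\mathbb R^2$. Taylor's theorem and $p\ge0$ give Glaeser's inequality $|\nabla p|^2\le2p\sup\|\nabla^2p\|$. Thus $\sqrt p$ is Lipschitz, and

$$\int\big(\sqrt{p(x)}-\sqrt{p(x-v)}\big)^2dx\le C|v|^2.$$

Flipping $\theta_i$ shifts the $j$-th observation by at most $4\lambda a|\omega_{ji}|$. Squared Hellinger distance is subadditive over products. Averaging over the frequencies, the two joint laws therefore have squared Hellinger distance at most $CD\lambda^2a^2=Cc_0^2$.

Choose $c_0$ so that their total variation distance is at most $0.1$. Each sign is then wrong with probability at least $0.45$. The winning probability $\pi_0$ satisfies $0.45\le\pi_0/9+(1-\pi_0)$, so $\pi_0<0.62$.

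**Step 4: The distinguisher.** Given $D$ challenge samples, use their first coordinates as the frequencies. Choose $s$ uniformly from $\{1,\dots,9\}$. Use uniform phases for the atoms before $s$, the challenge phases for atom $s$, and self-generated noisy phases for the atoms after $s$. Generate $\theta$ and $\nu$, run the decoder, and accept if it wins.

The nine hybrids telescope, so the advantage is at least $(0.28-o(1))/9>0.03$ for large $d$. For $\gamma=2\sqrt d$, the radius is $\sqrt{8\pi d}<6\sqrt d$. This proves (b).

For (a), fix a large $d$ and let $\gamma\to\infty$. Given the frequencies, the density of the $D$ CLWE phases has Fourier coefficients

$$e^{-\pi\beta^2|b|^2}\,\mathbb E_y\exp\Big(\mathrm i\,y\cdot\sum_jb_j\omega_j\Big),\qquad b\in\mathbb Z^D.$$

Almost surely, $\sum_jb_j\omega_j\ne0$ for every $b\ne0$. The Fourier transform of the uniform measure on a sphere vanishes at infinity when $d\ge2$, so each of these nonconstant coefficients tends to zero. The Gaussian factor is summable. By dominated convergence, first over $b$ and then over the frequencies, the CLWE samples converge in total variation to samples with uniform phases.

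For large $\gamma$, no test has advantage $0.03$. Hence no decoder is accurate at radius $R=\sqrt{2\pi}\gamma$. ∎
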